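# Minimax Regret for Representation Selection in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic linear bandits whose parameter lies in an unknown one of $M$ given $k$-dimensional subspaces of $\mathbb R^d$. For general action sets, existing methods have regret $\widetilde O(k\sqrt{MT})$ or $\widetilde O(\sqrt{d(k+\log M)T})$. We improve both bounds and determine the minimax regret for all $d,k,M,T$, up to factors logarithmic in $d$ and $T$. For polynomially many candidates and long horizons, it is
$$\big(k+\min\{\sqrt{kM},\ k^{1/4}\sqrt d\}\big)\sqrt T .$$
The main algorithm first locates the parameter in all but $k$ directions. It then treats this knowledge as partial coverage and controls the remaining error by a Gaussian width. The lower bound shows that $M$ subspaces packed into $O(M\sqrt k)$ dimensions can be as hard as $M$ orthogonal ones.

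## 1 Introduction

In a stochastic linear bandit, a learner repeatedly picks an action and observes a noisy reward whose mean is linear in the features of that action. With $k$ features and an arbitrary action set, the optimal regret over $T$ rounds is $\widetilde\Theta(k\sqrt T)$. This guarantee presumes that the right features are known.

This paper considers a learner who holds $M$ candidate representations and knows only that one of them is correct. Each has $k$ features, and together they span a space of dimension $d\le kM$. The candidates need not be nested, and the incorrect ones may be arbitrarily wrong. How much regret does this uncertainty add?

The known answers leave a polynomial gap. Running one algorithm per candidate under a master algorithm gives $\widetilde O(k\sqrt{MT})$ (Agarwal et al., 2017; Pacchiano et al., 2020). Optimism over the union of the candidates gives $\widetilde O(\sqrt{d(k+\log M)T})$ (Russo and Van Roy, 2013). For polynomially many candidates, the standard hard instances give only $\Omega((k+\sqrt d)\sqrt T)$.

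For example, let $d=k^2$. These results place the regret somewhere between $k\sqrt T$ and $k^{3/2}\sqrt T$. We show that, up to logarithms, it is $k\sqrt T$ when $M=k$ and $k^{5/4}\sqrt T$ when $M=k^{3/2}$.

Our starting point is an observation of Chandak et al. (2026) about offline data. When prior data cover all but $k$ directions, a union bound over actions yields regret $\sqrt{dkT}$, whereas a Gaussian-width bound yields $k\sqrt T$. Our problem has no offline data, but the learner can create partial coverage for itself. Finding a candidate close to the parameter is cheaper than estimating the parameter, and it leaves only $k$ directions undetermined.

We make three contributions.

1. We combine subspace selection with a Gaussian-width bound to obtain regret $\widetilde O\big((k+\sqrt d\,(k\log M)^{1/4}+\sqrt{d\log M})\sqrt T\big)$.
2. We give a second algorithm, with regret $\widetilde O((k+\sqrt{kM})\sqrt T)$. Thus up to $k$ unrelated candidates cost only logarithmic factors more than one.
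3. We prove a lower bound against all adaptive algorithms. It matches the best of these two bounds and the standard bound $\min\{T,d\sqrt T\}$ for every $d,k,M,T$.

Section 2 defines the problem. Section 3 explains the loss in existing analyses and how to avoid it. Section 4 treats pure exploration, and Section 5 gives the regret bounds. The appendices contain related work and all proofs.

| Result | Regret divided by $\sqrt T$ |
|---|---|
| Corralling (Pacchiano et al., 2020) | $k\sqrt M$ |
| Optimism (Russo and Van Roy, 2013) | $\sqrt{dk}$ |
| **Upper bound (Theorem 5.1)** | $k+\min\{\sqrt{kM},\,k^{1/4}\sqrt d\}$ |
| Standard lower bounds (Lattimore and Szepesvári, 2020) | $k+\sqrt d$ |
| **Lower bound (Theorem 5.2)** | $k+\min\{\sqrt{kM},\,k^{1/4}\sqrt d\}$ |

*Table 1: Rates for $k\le d\le kM$, polynomially many candidates and long horizons, without logarithmic factors.*

## 2 Problem Setting: Linear Bandits with Candidate Representations

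Let $1\le k\le d$ and $M\ge2$. The learner knows a nonempty compact action set $\mathcal A\subseteq B_2^d$ and subspaces $U_1,\dots,U_M\subseteq\mathbb R^d$ of dimension at most $k$. The unknown parameter $\theta_*\in B_2^d$ belongs to $U_{j_*}$ for an unknown index $j_*$.

In round $t$ the learner pulls $A_t\in\mathcal A$ and observes $R_t=\langle A_t,\theta_*\rangle+\eta_t$. Given the past and $A_t$, the noise $\eta_t$ is standard Gaussian. The regret and the minimax regret are
$$\mathrm{Reg}_T=\sum_{t=1}^T\max_{a\in\mathcal A}\langle a-A_t,\theta_*\rangle,\qquad \mathfrak R_T(d,k,M)=\sup_{\mathcal A,\,U_1,\dots,U_M}\ \inf_{\text{algorithms}}\ \sup_{\theta_*}\ \mathbb E\,\mathrm{Reg}_T .$$

**Definition 1 (Selection complexity).**
$$H(d,k,M)=k^2+\min\big\{kM,\ \ d\sqrt{k\log M}+d\log M,\ \ d^2\big\}.$$

We will show that $\mathfrak R_T$ is $\min\{T,\sqrt{HT}\}$ up to logarithms. The term $k^2$ is the cost of learning with a known representation. The minimum is the cost of not knowing it.

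**Remark 1 (Feature maps).** Suppose instead that we are given $M$ continuous feature maps from a compact set of arms to $\mathbb R^k$. Their coordinate functions span a space of dimension $d\le kM$. In a basis of that space, arms become vectors and feature maps become subspaces. Our upper bounds use the normalization only to bound gaps by $2$, so they apply whenever mean rewards lie in $[-1,1]$. Conversely, the projections onto the $U_j$ are feature maps, so the lower bound applies too.

## 3 Confidence Sets and Subspace Selection

A *design* is a list $B$ of actions, with repetitions allowed. Write $W_B=\sum_{b\in B}bb^\top$, and let $\bar R_b$ be the average reward from the pulls assigned to entry $b$.

### 3.1 Prediction Error of Confidence Sets

Least squares over $\bigcup_jU_j$ has mean squared error of order $(k+\log M)/n$ on its $n$ samples. Extending this guarantee to all actions multiplies the squared error by $d$, even under an optimal design. This is the origin of the rate $\sqrt{dkT}$. Corralling pays $k^2$ for each of $M$ candidates, which is the same product when $d=kM$.

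Both approaches multiply the cost of searching among candidates by the number of coefficients in one candidate. We treat these two tasks separately.

### 3.2 Prediction Error after Selecting a Subspace

All $k$-dimensional candidates fit the same expected amount of noise. When two fits are compared, that amount cancels and leaves a fluctuation of order $\sqrt k$.

**Lemma 3.1 (Subspace selection).** *Let $P_1,\dots,P_M$ be orthogonal projectors of rank $k$, one of which fixes $\theta$. Let $y\sim\mathcal N(\theta,I/m)$, and let $\hat\jmath$ maximize $\|P_jy\|_2$. For $x>0$, with probability at least $1-3Me^{-x}$,*
$$\|(I-P_{\hat\jmath})\theta\|_2^2\le 12(\sqrt{kx}+x)/m .$$

The selected subspace need not contain $\theta_*$. Simply fitting within it can amplify the approximation error by $\sqrt k$ (Lattimore et al., 2020), which would erase the gain.

### 3.3 Improvements via Partial Coverage

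We therefore keep all $d$ coordinates and penalize the $d-k$ directions orthogonal to the selected subspace. The penalty plays the role of offline data that leave $k$ directions uncovered.

A union bound over a net of the actions would charge $\sqrt d$ for the noise of this estimator. As in Chandak et al. (2026), we use the Gaussian width $\omega(\mathcal X)=\mathbb E\max_{a\in\mathcal X}\langle a,g\rangle$ instead, where $g\sim\mathcal N(0,I)$.

**Lemma 3.2 (Gaussian-width concentration).** *If $\mathcal X$ is compact and $Z\sim\mathcal N(0,\Sigma)$, then with probability at least $1-\delta$,*
$$\max_{a\in\mathcal X}|\langle a,Z\rangle|\le\omega(\Sigma^{1/2}\mathcal X)+\sqrt{2\log(2/\delta)}\,\max_{a\in\mathcal X}\|a\|_\Sigma .$$

The next lemma supplies designs for which this width is small.

**Lemma 3.3 (Exact designs).** *Let $\mathcal X$ be compact and span $\mathbb R^d$.*

*(i) Some design $B$ of $2d$ actions from $\mathcal X$ has $W_B\succ0$ and $\max_{a\in\mathcal X}\|a\|_{W_B^{-1}}\le1$.*

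*(ii) Suppose $\mathcal X\subseteq B_2^d$, and let $P$ be an orthogonal projector of rank $k$. For some design $B$ of $4k$ actions from $\mathcal X$, the matrix $V=4(I-P)+W_B$ satisfies*
$$V\succ0,\qquad \max_{a\in\mathcal X}\|a\|_{V^{-1}}\le1,\qquad \operatorname{tr}(V^{-1}W_B)\le2k .$$

**Lemma 3.4 (Error under partial coverage).** *In Lemma 3.3(ii), pull each entry of $B$ $m$ times and set $\hat\theta=V^{-1}\sum_{b\in B}\bar R_b\,b$. For every $\theta_*\in\mathbb R^d$, with probability at least $1-\delta$,*
$$\max_{a\in\mathcal X}|\langle a,\hat\theta-\theta_*\rangle|\le2\|(I-P)\theta_*\|_2+2\sqrt{\frac{k+\log(2/\delta)}m}.$$

With $n=4km$ pulls, the noise term has order $k/\sqrt n$. The distance to the selected subspace is multiplied only by $2$.

## 4 Pure Exploration with Candidate Representations

We first solve the estimation problem that arises in one phase of elimination. A procedure has *complexity $h$ at confidence $\delta$* if the following holds for every nonempty compact $\mathcal X\subseteq\mathcal A$ and every $\varepsilon\in(0,1]$. It pulls only actions in $\mathcal X$. With probability at least $1-\delta$, it stops within $h/\varepsilon^2$ pulls and returns $\hat\theta$ satisfying
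$$\max_{a\in\mathcal X}|\langle a,\hat\theta-\theta_*\rangle|\le\varepsilon .$$
In particular, the greedy action is then $2\varepsilon$-optimal in $\mathcal X$.

We may assume that $\mathcal X$ spans $\mathbb R^d$ and that each $U_j$ has dimension exactly $k$. To arrange this, project everything onto the span of $\mathcal X$, decrease $d$ and $k$ if necessary, and enlarge the subspaces. The case $\mathcal X=\{0\}$ is trivial.

### 4.1 Many Overlapping Candidates

**Algorithm 1: Select and Complete**

1. Set $x=\log(6M/\delta)$, $m_1=\lceil192(\sqrt{kx}+x)/\varepsilon^2\rceil$ and $m_2=\lceil16(k+x)/\varepsilon^2\rceil$.
2. Take $B$ from Lemma 3.3(i). Change coordinates, multiplying actions by $W_B^{-1/2}$ and parameters and subspaces by $W_B^{1/2}$. Let $P_j$ project onto the transformed $U_j$.
3. Pull each entry of $B$ $m_1$ times. Set $y=\sum_{b\in B}\bar R_b\,b$ and choose $\hat\jmath\in\arg\max_j\|P_jy\|_2$.
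4. Compute the estimator of Lemma 3.4 from fresh pulls, with $P=P_{\hat\jmath}$ and $m=m_2$. Return it in the original coordinates.

**Theorem 4.1.** *Algorithm 1 has complexity $O(k^2+d\sqrt{kx}+dx)$ at confidence $\delta$, where $x=\log(6M/\delta)$.*

### 4.2 Few Candidates

When $d=kM$, Theorem 4.1 still loses a factor $\sqrt k$ in the cost of selection. Repeating the same pulls removes this loss, because it makes checking a prediction much cheaper than learning one.

**Lemma 4.1 (Norm test).** *Let $z\in\mathbb R^n$, and suppose that a query to $i$ returns $z_i$ plus fresh standard Gaussian noise. Fix $\alpha\in(0,1]$ and $x\ge1$, and put $s=\lceil\log_2n\rceil+3$. There is a test that uses at most $30snx^2/\alpha^2$ queries and has the following guarantee. Except with probability $100nxe^{-x}$, it accepts if $\|z\|_2\le\alpha$ and rejects if $\|z\|_2>9\sqrt s\,\alpha$.*

Apply Lemma 3.3(i) to the projection of $\mathcal X$ onto $U_j$. This gives a design $B_j$ of $2k$ actions from $\mathcal X$. Writing $\|v\|_{(j)}^2=\sum_{b\in B_j}\langle b,v\rangle^2$, Cauchy–Schwarz gives
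$$\max_{a\in\mathcal X}|\langle a,v\rangle|\le\|v\|_{(j)}\qquad\text{for all }v\in U_j. \tag{1}$$
It therefore suffices to predict the rewards on each $B_j$. One pooled regression predicts well on half of these designs, and the norm test checks which ones.

**Algorithm 2: Fit and Verify**

1. Set $x=C\log(2kM/\delta)$ for a large universal constant $C$. Set $s=\lceil\log_2(2k)\rceil+3$, $\alpha=\varepsilon/(45\sqrt s)$ and $S=[M]$.
2. While $S\neq\emptyset$, for at most $\lfloor\log_2M\rfloor+1$ iterations:
   - Pull every entry of every $B_j$, $j\in S$, exactly $m=\lceil32(k+x)/(|S|\alpha^2)\rceil$ times. Let $\tilde\theta$ be a least-squares fit to these pulls over $\bigcup_{i\le M}U_i$.
   - For each $j\in S$, test $z=(\langle b,\theta_*-\tilde\theta\rangle)_{b\in B_j}$ with fresh pulls. If the test accepts, store $\theta_j\in\arg\min_{v\in U_j}\|v-\tilde\theta\|_{(j)}$ and remove $j$ from $S$.
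3. While two stored vectors give predictions more than $4\varepsilon/5$ apart at some $a\in\mathcal X$, pull $a$ $\lceil50x/\varepsilon^2\rceil$ times. Delete every stored vector whose prediction is more than $2\varepsilon/5$ from the average reward.
4. Return any remaining vector, or $0$ if none remains.

**Theorem 4.2.** *Algorithm 2 has complexity $O\big((k^2+kM)\log^4(2kM/\delta)\big)$ at confidence $\delta$.*

## 5 Regret Minimization with Candidate Representations

We place these procedures inside phased elimination. The choice of procedure follows the smallest term in the minimum in Definition 1. For the first term we use Algorithm 2, and for the second we use Algorithm 1. For the third we use Algorithm 1 with the single candidate $\mathbb R^d$.

**Algorithm 3: Phased Elimination with Candidate Representations**

1. Set $\mathcal A_1=\mathcal A$ and $\delta=1/(2T^2)$.
2. For $\ell=1,2,\dots$, until $T$ pulls have been made:
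   - If $\mathcal A_\ell$ is a singleton, pull its action in all remaining rounds.
   - Otherwise, run the procedure on $\mathcal A_\ell$ with accuracy $\varepsilon_\ell=2^{-\ell}$ to obtain $\hat\theta_\ell$.
   - Set $\mathcal A_{\ell+1}=\{a\in\mathcal A_\ell:\max_{a'\in\mathcal A_\ell}\langle a'-a,\hat\theta_\ell\rangle\le2\varepsilon_\ell\}$.

**Theorem 5.1 (Regret upper bound).** *On every instance, Algorithm 3 satisfies*
$$\mathbb E\,\mathrm{Reg}_T\lesssim\min\big\{T,\ \sqrt{H(d,k,M)\,T}\,\log^2(2dT)\big\}.$$

### 5.1 Regret Lower Bounds

**Theorem 5.2 (Regret lower bound).** *For all $1\le k\le d$, $M\ge2$ and $T\ge1$,*
$$\mathfrak R_T(d,k,M)\gtrsim\min\left\{T,\ \frac{\sqrt{H(d,k,M)\,T}}{\log(2d)}\right\}.$$

The central case is $d\asymp M\sqrt k$, where the bounds for Algorithms 1 and 2 meet. We take random subspaces and give each its own group of actions. Two requirements then conflict. A Gaussian parameter hides its subspace well, provided that the groups have small Gaussian width. However, a group of small width contains no action closely aligned with a typical Gaussian parameter.

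We resolve the conflict by summing about $\sqrt k$ draws from a dictionary of polynomial size. The normalized sums form a set of small width, and we use them as actions. A parameter drawn in the same way then has a matching action. Yet no learner with the available information can distinguish it from a Gaussian parameter.

**Corollary 5.1 (Minimax regret).** *Up to factors logarithmic in $d$ and $T$, we have $\mathfrak R_T(d,k,M)=\min\{T,\sqrt{H(d,k,M)T}\}$. In particular, for $T\ge H(d,k,M)$,*
$$\mathfrak R_T(d,k,M)=\begin{cases}\widetilde\Theta\big((k+\sqrt{kM})\sqrt T\big),& d=kM,\\[2pt] \widetilde\Theta\big((k+\min\{\sqrt{kM},\,k^{1/4}\sqrt d\})\sqrt T\big),& M\le d^{O(1)}.\end{cases}$$

With polynomially many candidates, the rate of a known representation is therefore attainable in the worst case exactly when $M\lesssim k$ or $d\lesssim k^{3/2}$, up to logarithms.

## 6 Conclusion

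We determined the minimax cost of choosing among finitely many linear representations on a fixed action set. The usual product of ambient dimension and model dimension is avoidable, but a smaller interaction between them is necessary.

The lower bound is a worst case over action sets and candidate families, and particular families may be easier. The algorithms enumerate the candidates and use exact design optimization, so we make no claim of computational efficiency. Our analysis also uses Gaussian noise of equal variance. Removing the remaining logarithmic gap is left for future work.

### AI use statement

An AI model developed the results and wrote this paper. The proofs have not been checked by a human referee or a proof assistant.

# Appendix

## A Notation

| Symbol | Meaning |
|---|---|
| $[M]$ | $\{1,\dots,M\}$ |
| $B_2^d$ | Euclidean unit ball |
| $\lVert a\rVert_V$ | $\sqrt{a^\top Va}$ |
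| $\lVert Y\rVert$ | Operator norm of a matrix |
| $c,\ C$ | Positive universal constants, which may change between lines |
| $\lesssim,\ \gtrsim,\ \asymp$ | Comparisons up to universal constants |
| $\widetilde O,\ \widetilde\Theta$ | Comparisons up to powers of $\log(2dT)$ |

## B Related Work

**Selecting among Representations.** Abbasi-Yadkori et al. (2020) consider $M$ feature maps, one of them correct, and obtain $\widetilde O(Mk\sqrt T)$ by regret balancing. Corralling and optimism give the bounds in Table 1, which are the best we know for general action sets. Moradipari et al. (2022) obtain logarithmic dependence on $M$ at the price of polynomial dependence on the number of actions. Kassraie et al. (2023) obtain it under an eigenvalue condition on exploration. We need neither restriction.

**Other Forms of Model Uncertainty.** Foster et al. (2019) and Zhu and Nowak (2022) study nested models of unknown dimension. Here the dimension is known and the candidates are unordered. Hu et al. (2021) study a subspace shared by many tasks, each with its own feedback.

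**Gaussian Width and Partial Coverage.** Wagenmaker et al. (2021) and Maiti et al. (2026) use Gaussian widths in bandit design. Chandak et al. (2026) show that they remove the factor $\sqrt{d/k}$ under partial coverage, and Lemma 3.2 is their concentration lemma with a general covariance. Unequal ridge penalties appear in Valko et al. (2014). Jun et al. (2019) first estimate a subspace and then penalize its complement, in bilinear bandits.

**Testing and Design.** The $\sqrt k$ fluctuation in Lemma 3.1 is classical in signal detection (Baraud, 2002). Lemma 3.3 uses the exchange argument for determinants (Madan et al., 2019; Bhaskara et al., 2023). Cutkosky et al. (2022) and Maiti et al. (2026) use repeated pulls to estimate norms on the ball. Lemma 4.1 follows Levin's method of dividing work among scales (see Goldreich, 2017). The loop in Algorithm 2 adapts the personalized learning scheme of Blum et al. (2017).

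**Lower-Bound Techniques.** Taking products of hard instances is standard (Lattimore and Szepesvári, 2020, Chapter 24). Our discretization combines soft covering (Han and Verdú, 1993) with Lindeberg's replacement method. A VC bound makes it uniform over learners who know the dictionary.

## C Missing Results and Details for Section 3

The standard facts (F1)–(F4) used below are stated in Appendix F.

**Proof of Lemma 3.1.** Write $\sqrt m\,y=\sqrt m\,\theta+g$ with $g$ standard Gaussian. Put $v_j=\sqrt m(I-P_j)\theta$, and let $P_*$ be a projector that fixes $\theta$. Then
$$m\|P_jy\|_2^2-m\|P_*y\|_2^2=-\|v_j\|_2^2-2\langle v_j,g\rangle+\|P_jg\|_2^2-\|P_*g\|_2^2 .$$
By (F1) and (F2), with probability at least $1-(2M+1)e^{-x}$, all $j$ satisfy
$$-\langle v_j,g\rangle\le\sqrt{2x}\,\|v_j\|_2,\qquad \|P_jg\|_2^2-\|P_*g\|_2^2\le4\sqrt{kx}+2x .$$
The first display is nonnegative at $j=\hat\jmath$. Using $2\sqrt{2x}\|v\|_2\le\|v\|_2^2/2+4x$ gives $\|v_{\hat\jmath}\|_2^2\le8\sqrt{kx}+12x$. ∎

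**Proof of Lemma 3.2.** The function $g\mapsto\max_a\langle a,\Sigma^{1/2}g\rangle$ has mean $\omega(\Sigma^{1/2}\mathcal X)$ and Lipschitz constant $\max_a\|a\|_\Sigma$. Apply (F1) at $g$ and at $-g$. ∎

**Proof of Lemma 3.3.** Set $(V_0,n)=(0,2d)$ in (i) and $(V_0,n)=(4(I-P),4k)$ in (ii). Choose a design of size $n$ that maximizes the determinant of $V=V_0+W_B$.

This determinant is positive. In (i), a design can include a basis. In (ii), it can include $k$ actions whose projections span the range of $P$.

We claim that $\operatorname{tr}(V^{-1}W_B)\le n/2$. In (i) the trace equals $d$. In (ii), let $V'=4I+W_B=V+4P$. The matrix $W_B^{1/2}(V^{-1}-V'^{-1})W_B^{1/2}$ is positive semidefinite, has rank at most $k$, and is at most $I$. Hence
$$\operatorname{tr}(V^{-1}W_B)\le k+\operatorname{tr}(V'^{-1}W_B)\le k+\operatorname{tr}(W_B)/4\le2k .$$

Thus some $b\in B$ has $\|b\|_{V^{-1}}^2\le1/2$. Replacing $b$ by any $a\in\mathcal X$ cannot increase the determinant, so
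$$1\ge\frac{\det(V-bb^\top+aa^\top)}{\det V}=(1-\|b\|_{V^{-1}}^2)(1+\|a\|_{V^{-1}}^2)+(a^\top V^{-1}b)^2\ge\frac{1+\|a\|_{V^{-1}}^2}2 .$$
This gives $\|a\|_{V^{-1}}\le1$. ∎

**Proof of Lemma 3.4.** With $V_0=4(I-P)$,
$$\hat\theta-\theta_*=-V^{-1}V_0\theta_*+Z,\qquad Z\sim\mathcal N(0,\Sigma),\qquad\Sigma=V^{-1}W_BV^{-1}/m .$$
Since $V_0V^{-1}V_0\preceq V_0$ and $\|a\|_{V^{-1}}\le1$, the bias at $a$ is at most $\|\theta_*\|_{V_0}=2\|(I-P)\theta_*\|_2$.

For the noise, $\|a\|_\Sigma^2\le1/m$ and
$$\omega(\Sigma^{1/2}\mathcal X)\le\mathbb E\|Z\|_V\le\sqrt{\operatorname{tr}(V^{-1}W_B)/m}\le\sqrt{2k/m}.$$
Lemma 3.2 completes the proof. ∎

## D Missing Results and Details for Section 4

**Proof of Theorem 4.1.** The change of coordinates preserves all rewards. Afterwards, $W_B=I$ and $\mathcal X\subseteq B_2^d$, so $y\sim\mathcal N(\theta_*,I/m_1)$.

Lemma 3.1 gives $\|(I-P_{\hat\jmath})\theta_*\|_2\le\varepsilon/4$ with probability at least $1-\delta/2$. Condition on the first stage and apply Lemma 3.4 at confidence $\delta/2$. The resulting error is at most $\varepsilon/2+\varepsilon/2$. The number of pulls is
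$$2dm_1+4km_2\lesssim(k^2+d\sqrt{kx}+dx)/\varepsilon^2 .\qquad∎$$

**Proof of Lemma 4.1.** Use the $s$ scales $u=\frac14,\frac12,\dots,2^{\lceil\log_2n\rceil}$. At scale $u$, draw $q=\lceil3xn/u\rceil$ independent uniform indices. Estimate each drawn coordinate by averaging $\lceil2ux/\alpha^2\rceil$ queries. Reject if, at some scale, more than $2qu/n$ estimates exceed $2\alpha/\sqrt u$ in absolute value.

Since $1/4\le u\le2n$, each scale uses at most $(5xn/u)(6ux/\alpha^2)$ queries. There are at most $40xn$ draws in total. Except with probability $80xne^{-x}$, every estimate is therefore within $\alpha/\sqrt u$ of its coordinate.

Suppose $\|z\|_2\le\alpha$. At most $u$ coordinates exceed $\alpha/\sqrt u$ in absolute value. The number of draws that hit them has mean at most $qu/n$, and $qu/n\ge3x$. By Chernoff's bound, it exceeds $2qu/n$ with probability at most $e^{-x}$. A union bound over the scales proves the acceptance claim.

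Now suppose that, at some scale, at least $4u$ coordinates exceed $3\alpha/\sqrt u$ in absolute value. The number of draws that hit them has mean at least $4qu/n$. It exceeds $2qu/n$ except with probability $e^{-x}$, and then the test rejects.

It remains to bound $\|z\|_2$ when there is no such scale. The scale $u=1/4$ shows that all $|z_i|\le6\alpha$. For each larger $u$, the coordinates with $9\alpha^2/u<z_i^2\le18\alpha^2/u$ contribute at most $72\alpha^2$ to $\|z\|_2^2$. All remaining coordinates contribute at most $9\alpha^2$ together. Hence $\|z\|_2^2\le72s\alpha^2$. ∎

**Proof of Theorem 4.2.**

**Step 1 (One regression).** Condition on the start of an iteration. Let $X$ be the matrix whose rows are the regression pulls, and let $\eta$ be their noise vector. Let $\Pi_i$ project onto $X(U_i+U_{j_*})$, which has dimension at most $2k$. Optimality of $\tilde\theta$ gives
$$\|X(\tilde\theta-\theta_*)\|_2^2\le2\langle\eta,X(\tilde\theta-\theta_*)\rangle\le2\max_i\|\Pi_i\eta\|_2\,\|X(\tilde\theta-\theta_*)\|_2 .$$
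By (F1), $\max_i\|\Pi_i\eta\|_2\le\sqrt{2k}+\sqrt{2x}$ except with probability $Me^{-x}$. In that case,
$$\sum_{j\in S}\|\tilde\theta-\theta_*\|_{(j)}^2\le16(k+x)/m\le|S|\alpha^2/2 .$$
At least half of the indices in $S$ thus have $\|\tilde\theta-\theta_*\|_{(j)}\le\alpha$.

**Step 2 (The loop).** Each average in line 3 is within $\varepsilon/5$ of its mean except with probability $2e^{-x}$. There are at most $M$ such averages, since each deletes a vector. For large $C$, a union bound shows that all regressions, tests and averages succeed with probability at least $1-\delta$. Work on this event.

Each iteration at least halves $|S|$, so the loop ends with $S=\emptyset$. When $j_*$ is accepted, Lemma 4.1 gives $\|\tilde\theta-\theta_*\|_{(j_*)}\le9\sqrt s\,\alpha=\varepsilon/5$. Projection onto $U_{j_*}$ does not increase this distance. By (1), the stored vector $\theta_{j_*}$ has error at most $\varepsilon/5$ on all of $\mathcal X$.

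**Step 3 (Accuracy and cost).** Line 3 never deletes $\theta_{j_*}$. At termination, every remaining vector predicts within $4\varepsilon/5$ of it, and so has error at most $\varepsilon$.

The sizes of $S$ sum to at most $2M$. Also $s\lesssim x$ and $\alpha^{-2}\lesssim x/\varepsilon^2$. The three parts of the algorithm therefore use:

- $O(k(k+x)x^2/\varepsilon^2+kM)$ pulls for the regressions;
- $O(kMx^4/\varepsilon^2)$ pulls for the tests;
- $O(Mx/\varepsilon^2)$ pulls for line 3. ∎

## E Missing Results and Details for Section 5

### E.1 Regret Upper Bound

**Proof of Theorem 5.1.** Let $h$ be the complexity of the chosen procedure. Theorems 4.1 and 4.2 give $h\lesssim H\log^4(2dT)$. For Theorem 4.2, we use that Algorithm 2 is chosen only when $kM\le d^2$.

At most $T$ phases start. For the analysis, let the last one run to completion. All phases succeed with probability at least $1-1/(2T)$, so failures add at most $1$ to the expected regret.

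On the success event, an optimal action is never removed, and every action in $\mathcal A_\ell$ has gap at most $8\varepsilon_\ell$. With $\bar\varepsilon=\sqrt{h/T}$,
$$\mathrm{Reg}_T\le\sum_{\ell:\,\varepsilon_\ell>\bar\varepsilon}\frac{8h}{\varepsilon_\ell}+8T\bar\varepsilon\le24\sqrt{hT}.$$
The regret is also always at most $2T$. ∎

### E.2 Two Comparison Lemmas

The first lemma limits how well an adaptive learner can distinguish Gaussian priors. Write $\mathcal H=(A_1,R_1,\dots,A_T,R_T)$ for the history.

**Lemma E.1 (Comparing Gaussian priors).** *Fix a finite action set and an algorithm. Let $\mathbb P_J$ be the law of $\mathcal H$ when the mean reward function is a centered Gaussian process with covariance $\kappa_J$. Define $\mathbb Q$ likewise for the covariance $\frac1M\sum_J\kappa_J$. For every function $\kappa_0$ on pairs of actions,*
$$\frac1M\sum_{J=1}^M\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_J)\le\frac T{2M}\,\mathbb E_{\mathbb Q}\max_{a}\sum_{J=1}^M\Big(\sum_{t=1}^T(\kappa_J-\kappa_0)(a,A_t)\,\eta_t\Big)^2 .$$

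*Proof.* Let $K_J=(\kappa_J(A_s,A_t))_{s,t\le T}$ for $0\le J\le M$. For $J\geq1$, put
$$S_J=I+K_J,\qquad S=\frac1M\sum_{J=1}^MS_J,\qquad D_J=S_J-S .$$
Under $\mathbb P_J$, the density of $\mathcal H$ is the product of the action probabilities and the $\mathcal N(0,S_J)$ density at $R=(R_t)_t$. The action probabilities cancel in a likelihood ratio, so
$$2\log\frac{d\mathbb Q}{d\mathbb P_J}=\log\frac{\det S_J}{\det S}+R^\top(S_J^{-1}-S^{-1})R .$$
By concavity, the first term has nonpositive average over $J$. For the second, use
$$S_J^{-1}-S^{-1}=-S^{-1}D_JS^{-1}+S^{-1}D_JS_J^{-1}D_JS^{-1}.$$
The linear term averages to zero, and $S_J\succeq I$. With $z=S^{-1}R$, we obtain
$$\frac1M\sum_J\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_J)\le\frac1{2M}\,\mathbb E_{\mathbb Q}\sum_J\|D_Jz\|_2^2 .$$

The action probabilities also cancel in Bayes' rule. Under $\mathbb Q$, the posterior mean of the vector of mean rewards is therefore $(S-I)S^{-1}R$. This gives $z=\mathbb E_{\mathbb Q}[\eta\mid\mathcal H]$, so Jensen's inequality lets us replace $z$ by $\eta$.

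Finally, $\sum_J\|D_J\eta\|_2^2\le\sum_J\|(K_J-K_0)\eta\|_2^2$, because the average minimizes the sum of squared deviations. Bound the contribution of each of the $T$ coordinates by the maximum over actions. ∎

The second lemma replaces a Gaussian prior by a small dictionary. Let $\gamma=\mathcal N(0,I_k)$, and set
$$r=\lceil\sqrt k\rceil,\qquad\rho=\frac{10^{-5}}{r^2(k+2)} .$$
By (F4) and (F1), there are vectors $\xi_1,\dots,\xi_N\in\mathbb R^k$ whose empirical distribution $\nu$ satisfies
$$\sup_{\deg q\le2}|\nu(q>0)-\gamma(q>0)|\le\rho,\qquad\max_i\|\xi_i\|_2\lesssim\sqrt k,\qquad1\le\log N\lesssim\log(2k). \tag{2}$$
Here $q$ ranges over polynomials. Indeed, $N=\lceil Ck^2/\rho^2\rceil$ independent draws from $\gamma$ have these properties with positive probability.

**Lemma E.2 (Discretizing a Gaussian prior).** *Suppose an algorithm observes $R_t=o_t+\langle z_t,\zeta\rangle+\eta_t$, where $o_t$ and $z_t$ are determined by the past and the current action. Assume $\sum_t\|z_t\|_2^2\le1/8$ on every history. For every event $E$ of the history,*
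$$\mathbb P_{\zeta\sim\nu}(E)\ge\mathbb P_{\zeta\sim\gamma}(E)-\frac{0.01}r .$$

*Proof.* The likelihood ratio against $\zeta=0$ is
$$\mathcal L(\zeta)=\exp\Big(\langle v,\zeta\rangle-\tfrac12\sum_t\langle z_t,\zeta\rangle^2\Big),\qquad v=\sum_t(R_t-o_t)z_t .$$
For every history, its superlevel sets are among the sets in (2). Integrating over the levels gives $\int\min\{\mathcal L,b\}\,d(\gamma-\nu)\le b\rho$ for every $b>0$. Since $\mathcal L\le\min\{\mathcal L,b\}+\mathcal L^2/b$,
$$\mathbb P_{\zeta\sim\gamma}(E)-\mathbb P_{\zeta\sim\nu}(E)\le b\rho+\frac1b\,\mathbb E_0\!\int\mathcal L^2\,d\gamma\le b\rho+\frac1b\,\mathbb E_0\,e^{2\|v\|_2^2}.$$
Here the subscript $0$ refers to $\zeta=0$. Lemma F.1 gives $\mathbb P_0(\|v\|_2^2\ge y)\le(k+1)e^{-4y}$, so the last expectation is at most $k+2$. Optimizing over $b$ bounds the difference by $2\sqrt{(k+2)\rho}\le0.01/r$. ∎

### E.3 The Central Hard Instance

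Fix $T$. A *hard instance of level $h$* consists of a finite action set in $B_2^d$ and one finitely supported prior on $\Delta B_2^d$ for each $0<\Delta\le\sqrt{h/T}$. Under that prior, every algorithm must have expected regret at least $10^{-5}\Delta T$.

The instance has *type $(d,k,M)$* if all its priors are supported on a union of at most $M$ subspaces of dimension at most $k$. It then also has every coordinatewise larger type. Taking $\Delta=\min\{1,\sqrt{h/T}\}$ gives
$$\mathfrak R_T(d,k,M)\gtrsim\min\{T,\sqrt{hT}\}. \tag{3}$$

**Proposition E.1.** *There are universal positive integers $D_0,M_0$ with the following property. If $M\ge\max\{k,M_0\}$ and $d=D_0M\lceil\sqrt k\rceil$, there is a hard instance of type $(d,k,M)$ and level at least $ckM/\log(2M)$.*

Write $\lambda=\log(2M)$. Using the dictionary in (2), define a norm on $\mathbb R^k$ by
$$\|v\|_*^2=\|v\|_2^2+\frac1{\log N}\max_i\langle\xi_i,v\rangle^2 .$$
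We first construct the subspaces.

**Lemma E.3 (Random subspaces).** *Let $M\ge\max\{k,2\}$ and $d=D_0Mr$, with $D_0$ large enough. There are matrices $G_1,\dots,G_M\in\mathbb R^{d\times k}$, with ranges $U_1,\dots,U_M$, such that:*

*(a) $\|G_j^\top G_j-I\|\le1/4$ for all $j$, and $\|G_j^\top G_{j'}\|\le1/4$ for $j\ne j'$.*

*(b) For all $j,j'$, possibly equal, and all unit vectors $a\in U_j$ and $b\in U_{j'}$,*
$$\sum_{J\notin\{j,j'\}}\Big(a^\top G_JG_J^\top b-\frac kd\langle a,b\rangle\Big)^2\lesssim\frac{Mk\lambda}{d^2}.$$

*(c) For all $j$ and all unit vectors $a\in U_j$, we have $\sum_{J\ne j}\|G_J^\top a\|_*^2\lesssim Mk/d$.*

*Proof.* Give the matrices independent $\mathcal N(0,1/d)$ entries. We show that each claim holds with probability at least $0.9$. We repeatedly use $k+\lambda\lesssim M$.

For (a), apply (F3) to each $d\times2k$ matrix $[G_j\ G_{j'}]$ and take a union bound.

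For (b), condition on $G_j$ and $G_{j'}$. Take $1/4$-nets of the unit spheres of their ranges, each of size at most $9^k$. Fix net points $a,b$. The variables
$$X_J=d\,a^\top G_JG_J^\top b-k\langle a,b\rangle,\qquad J\notin\{j,j'\},$$
are independent. Each is a sum of $k$ independent centered products of standard Gaussians. By (F2),
$$\mathbb P(|X_J|>y)\le2\exp(-c\min\{y^2/k,\,y\}).$$

Put $y_0=C(k+\lambda)$. A union bound over all indices and net points gives $|X_J|\le y_0$ throughout, with probability at least $0.95$. The truncated variables $\bar X_J=X_J\mathbf 1\{|X_J|\le y_0\}$ have tails at most $2e^{-cy^2/y_0}$. Hence $\mathbb E\exp(c\bar X_J^2/(3y_0))\le2$, and Markov's inequality gives
$$\mathbb P\Big(\sum_J\bar X_J^2>\frac{3y_0}c(M+x)\Big)\le e^{-x}.$$
Take $x=C(k+\lambda)$ and apply another union bound. This gives $\sum_JX_J^2\lesssim Mk\lambda$ on all the nets. The map $(a,b)\mapsto(X_J)_J$ is bilinear, so its norm is at most twice its maximum on the nets.

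For (c), condition on $G_j$ and fix a unit vector $a\in U_j$. The vectors $g_J=\sqrt d\,G_J^\top a$, $J\ne j$, are independent standard Gaussians. By (2), $\mathbb E\|g_J\|_*^2\lesssim k$ and $\|v\|_*\lesssim\sqrt k\|v\|_2$.

Thus $(\sum_J\|g_J\|_*^2)^{1/2}$ has mean $O(\sqrt{Mk})$ and Lipschitz constant $O(\sqrt k)$. Apply (F1) with $x=C(k+\lambda)$ to a $1/2$-net of size at most $5^k$, for each $j$. The resulting bound is $O(\sqrt{Mk})$. It extends to the sphere with a factor $2$, because the expression is a seminorm in $a$. ∎

**Proof of Proposition E.1.**

**Step 1 (Actions and prior).** Let
$$w=r^{-1/2}(\zeta_1+\dots+\zeta_r),\qquad \zeta_1,\dots,\zeta_r\ \text{independent with law }\nu .$$
Let $\mathcal W$ be the set of possible values of $w$ that satisfy $\sqrt k/100\le\|w\|_2\le10\sqrt k$.

If the summands had law $\gamma$, then $w$ would be standard Gaussian. The two norm bounds would then hold with probability at least $0.97$, by (F2) and Markov's inequality. By (2), replacing one summand changes this probability by at most $2\rho$. Therefore $\mathbb P(w\in\mathcal W)\ge0.96$.

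Put $\mathcal U=\{w/\|w\|_2:w\in\mathcal W\}$. For every $v\in\mathbb R^k$,
$$\max_{u\in\mathcal U}\langle u,v\rangle^2\le\frac{10^4r}k\max_i\langle\xi_i,v\rangle^2 . \tag{4}$$
The actions in *group $j$* are
$$a(j,u)=G_j(G_j^\top G_j)^{-1}u,\qquad u\in\mathcal U .$$
By Lemma E.3(a), the groups are disjoint and all actions have norm at most $2$.

The parameter is $\theta_*=\tau G_Jw$, where $J$ is uniform on $[M]$ and independent of $w$. We take
$$\tau^2=\beta M/T,\qquad0<\beta\le c_0/\lambda,$$
for a small universal constant $c_0$. If $w\in\mathcal W$, then some action in group $J$ has mean $\tau\|w\|_2$. Every action outside group $J$ has mean at most $\tau\|w\|_2/3$.

Define $\psi_J(a)=G_J^\top a$, so that the mean of $a$ is $\tau\langle\psi_J(a),w\rangle$. Note that $\psi_J(a(J,u))=u$. Let $\psi_J^0(a)$ equal $\psi_J(a)$ outside group $J$ and $0$ inside it. Define the cost
$$c_J(a)=M\,\mathbf 1\{a\text{ is in group }J\}+\frac dk\|\psi_J^0(a)\|_*^2 .$$
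By Lemma E.3(c), $\frac1M\sum_Jc_J(a)\le C_1$ for every action $a$, with $C_1$ universal. Put $C_2=100C_1$ and
$$E_J=\Big\{\sum_{t=1}^Tc_J(A_t)\le C_2T\Big\}.$$
On every history, $E_J$ holds for at least $99\%$ of the indices $J$. On $E_J$, group $J$ is pulled at most $C_2T/M$ times. Choose $M_0\ge2C_2$, so that this is at most $T/2$.

Fix any algorithm. We show that $E_J$ is likely for the true index by passing through two auxiliary environments. In both, $w\sim\gamma$. Under $\mathbb P_J^0$ the means are $\tau\langle\psi_J^0(a),w\rangle$, and under $\mathbb P_J^1$ they are $\tau\langle\psi_J(a),w\rangle$.

**Step 2 (The other groups reveal little about $J$).** Apply Lemma E.1 to the laws $\mathbb P_J^0$, with
$$\kappa_J(a,b)=\tau^2\langle\psi_J^0(a),\psi_J^0(b)\rangle,\qquad\kappa_0(a,b)=\tau^2\frac kd\langle a,b\rangle .$$
For a fixed group $j$ and action $b$, these expressions are linear in $u$ at $a=a(j,u)$. Hence there is an $M\times k$ matrix $Y_j(b)$ with
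$$\big((\kappa_J-\kappa_0)(a(j,u),b)\big)_{J\le M}=\tau^2\,Y_j(b)u\qquad\text{for all }u\in\mathbb R^k .$$
For a unit vector $u$, Lemma E.3(b) controls all but at most two coordinates of $Y_j(b)u$. Each exceptional coordinate is at most $4k/d$ in absolute value. Since $k\le M$,
$$\|Y_j(b)\|^2\lesssim Mk\lambda/d^2 .$$
Apply Lemma F.1 to the block-diagonal matrices with blocks $Y_1(A_t),\dots,Y_M(A_t)$. This gives
$$\mathbb E_{\mathbb Q}\max_j\Big\|\sum_t\eta_tY_j(A_t)\Big\|^2\lesssim\frac{TMk\lambda^2}{d^2}.$$
Lemma E.1 and $d\ge M\sqrt k$ now yield
$$\frac1M\sum_J\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_J^0)\lesssim\frac{T^2\tau^4k\lambda^2}{d^2}\le\beta^2\lambda^2 .$$
We know that $\frac1M\sum_J\mathbb Q(E_J)\ge0.99$. For small $c_0$, Pinsker's and Jensen's inequalities give
$$\frac1M\sum_J\mathbb P_J^0(E_J)\ge0.98 . \tag{5}$$

**Step 3 (Restoring the signal in group $J$).** Fix $J$. Stop the algorithm just before a pull would take its total cost above $C_2T$. From then on, let it pull a dummy action with $\psi_J=\psi_J^0=0$. In each environment, the probability of never stopping equals the original probability of $E_J$.

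In Steps 3 and 4 we use this stopped algorithm. On every history, it pulls group $J$ at most $C_2T/M$ times and satisfies
$$\sum_t\|\psi_J^0(A_t)\|_*^2\le C_2Tk/d . \tag{6}$$

Under $\mathbb P_J^0$, the posterior of $w$ given the whole history is Gaussian, with covariance at most $I$. The normal equations for its mean $\mu$ read
$$\mu=\tau\sum_t\psi_J^0(A_t)\big(R_t-\tau\langle\psi_J^0(A_t),\mu\rangle\big)=\tau\,\mathbb E_J^0\Big[\sum_t\eta_t\,\psi_J^0(A_t)\,\Big|\,\mathcal H\Big].$$
Apply Lemma F.1 to the diagonal matrices with entries $\langle\xi_i,\psi_J^0(A_t)\rangle$, $i\le N$. By (6), their squared norms sum to at most $C_2Tk(\log N)/d$. Together with Jensen's inequality and (4), this gives
$$\mathbb E_J^0\max_{u\in\mathcal U}\langle u,\mu\rangle^2\lesssim\frac rk\cdot\tau^2\cdot\frac{Tk\log^2N}d\lesssim\beta\lambda^2 .$$

The two auxiliary environments differ only on pulls of the form $A_t=a(J,u_t)$. Apply the chain rule for KL divergence conditionally on $w$, and then condition on $\mathcal H$:
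$$\begin{aligned}\mathrm{KL}(\mathbb P_J^0\,\|\,\mathbb P_J^1)&\le\frac{\tau^2}2\,\mathbb E_J^0\sum_{t:\,A_t\text{ in group }J}\langle u_t,w\rangle^2\\&\le\frac{\tau^2C_2T}{2M}\Big(1+\mathbb E_J^0\max_{u\in\mathcal U}\langle u,\mu\rangle^2\Big)\ \lesssim\ \beta+\beta^2\lambda^2 .\end{aligned}$$
For small $c_0$, it follows that $\mathbb P_J^1(E_J)\ge\mathbb P_J^0(E_J)-0.01$.

**Step 4 (Passing to the discrete prior).** Under $\mathbb P_J^1$, write $w=r^{-1/2}\sum_{i\le r}\zeta_i$ with independent summands of law $\gamma$. Replace their laws by $\nu$, one at a time.

Conditionally on the other summands, the observations have the form in Lemma E.2 with $z_t=\tau\psi_J(A_t)/\sqrt r$. By (6) and $kM/d\le r$,
$$\sum_t\|z_t\|_2^2\le\frac{\tau^2}r\Big(\frac{C_2T}M+\frac{C_2Tk}d\Big)\le2C_2\beta\le\frac18$$
for small $c_0$. The $r$ replacements therefore reduce the probability of $E_J$ by at most $0.01$ in total. Combining this with (5) and Step 3 gives $\mathbb P(E_J)\ge0.96$ under the prior of Step 1.

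**Step 5 (Regret).** Condition that prior on $w\in\mathcal W$. The event $E_J$ still has probability at least $0.92$. On it, at least $T/2$ pulls have gap at least $\frac23\tau\sqrt k/100$. The expected regret is thus at least $\tau\sqrt k\,T/600$.

Finally, halve the actions and double the parameters. The actions now lie in $B_2^d$, and the parameters have norm at most $\Delta=40\tau\sqrt k$. The regret is at least $10^{-5}\Delta T$. Varying $\beta$ gives every $\Delta$ with $0<\Delta^2\le1600c_0kM/(\lambda T)$. ∎

### E.4 Regret Lower Bound

**Proof of Theorem 5.2.** Put $\Lambda=\log(2d)$ and $L=\log M$. By (3), it suffices to find a hard instance of type $(d,k,M)$ and level $\gtrsim H/\Lambda^2$.

**Step 1 (Products).** Take $p$ independent copies of a hard instance of type $(d',k',M')$ and level $h$. Use actions $p^{-1/2}(a_1,\dots,a_p)$ and parameters $p^{1/2}(\theta_1,\dots,\theta_p)$. Mean rewards and regrets add across the copies, and the parameter has norm at most $p\Delta$.

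An algorithm for the product yields an algorithm for any one copy: sample the other parameters and add their mean rewards to each observation. Each copy therefore contributes regret at least $10^{-5}\Delta T$. The product has type $(pd',pk',(M')^p)$ and level $p^2h$.

**Step 2 (Elementary instances).** Let $\mathcal A=\{\pm e_i:i\le n\}$, and let $\theta_*$ be uniform on $\Delta\mathcal A$. Compare each parameter with $\theta_*=0$. The average KL divergence from the zero instance is $\Delta^2T/(2n)$. By Pinsker's inequality, the expected fraction of optimal pulls is at most
$$\frac1{2n}+\frac\Delta2\sqrt{\frac Tn}.$$
This is at most $3/4$ when $\Delta^2\le n/(4T)$, and all other pulls have gap at least $\Delta$. The instance thus has level $n/4$.

Its $p$-fold product has level $p^2n/4$ and only $(2n)^p$ parameter directions. It therefore has type $(pn,1,(2n)^p)$. The choice $n=1$, $p=k$ also gives type $(k,k,1)$ and level $k^2/4$. This accounts for the term $k^2$ in $H$.

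**Step 3 (Removing the restrictions in Proposition E.1).** We claim that every type $(d,k,M)$ with $k\le d$ admits level
$$h\gtrsim\min\{kM,\ d\sqrt k\}/\Lambda . \tag{7}$$
Put $M'=\min\{M,\lfloor d/(D_0r)\rfloor\}$. Then $\min\{kM,d\sqrt k\}\lesssim k(M'+1)$. If $M'\ge\max\{k,M_0\}$, apply Proposition E.1 with $M'$ candidates. Otherwise $k(M'+1)\lesssim k^2$, and Step 2 suffices.

**Step 4 (Dependence on $\log M$).** If $M<2d$, then $d\sqrt{kL}+dL\lesssim d\sqrt k\,\Lambda$, and (7) finishes the proof.

Otherwise put $q=\lfloor L/\Lambda\rfloor\ge1$. Then $(2d)^q\le M$ and $q\ge L/(2\Lambda)$.

If $L>k$, use Step 2 with $p=\min\{q,d\}$ and $n=\lfloor d/p\rfloor$. The level is at least
$$pd/8\gtrsim\min\{dL,d^2\}/\Lambda .$$
This suffices because $d\sqrt{kL}\le dL$.

If $L\le k$, put $p=\min\{q,k\}\gtrsim L/\Lambda$. Take $p$ copies of the instance from (7) of type $(\lfloor d/p\rfloor,\lfloor k/p\rfloor,d)$. Their product has type $(d,k,M)$, and its level is at least a constant times
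$$\frac{p^2}\Lambda\cdot\frac dp\sqrt{\frac kp}=\frac{d\sqrt{kp}}\Lambda\gtrsim\frac{d\sqrt{kL}}{\Lambda^{3/2}} .$$
This suffices because $dL\le d\sqrt{kL}$. ∎

**Proof of Corollary 5.1.** Combine Theorems 5.1 and 5.2. If $d=kM$, the minimum in Definition 1 has order $kM$. If $\log M\lesssim\log(2d)$, it equals $\min\{kM,d\sqrt k\}$ up to a logarithmic factor. ∎

## F Technical Results

We use four standard facts.

**(F1) Gaussian concentration** (Boucheron et al., 2013, Theorem 5.6). If $f$ is $L$-Lipschitz and $g$ is standard Gaussian, then $\mathbb P(f(g)>\mathbb Ef(g)+L\sqrt{2x})\le e^{-x}$.

**(F2) Quadratic tails** (Laurent and Massart, 2000, Lemma 1; Vershynin, 2018, Sections 2.7–2.8). Let $X$ be chi-squared with $k$ degrees of freedom. Each of the events $X>k+2\sqrt{kx}+2x$ and $X<k-2\sqrt{kx}$ has probability at most $e^{-x}$. Chernoff's bound also gives $\mathbb P(X\le t^2k)\le(t\sqrt e)^k$ for $0<t<1$.

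If $Y$ is a centered sum of $k$ independent products of two jointly Gaussian standard variables, then $\mathbb P(|Y|>y)\le2\exp(-c\min\{y^2/k,y\})$.

**(F3) Singular values** (Vershynin, 2018, Theorem 4.6.1). Let $G$ be a $d\times n$ matrix with independent $\mathcal N(0,1/d)$ entries, where $n\le d$. With probability at least $1-2e^{-x}$, all its singular values are within $C\sqrt{(n+x)/d}$ of $1$.

**(F4) Uniform convergence** (Vershynin, 2018, Section 8.3). For a class of VC dimension $v$, the expected largest difference between empirical and true probabilities on $N$ samples is at most $C\sqrt{v/N}$. The sets $\{q>0\}$, for polynomials $q$ of degree at most two on $\mathbb R^k$, have VC dimension at most $\binom{k+2}2$.

The last lemma follows the trace-exponential method of Ahlswede and Winter (2002).

**Lemma F.1 (Adaptive Gaussian matrix sums).** *Let $Y_t$ be predictable $p\times q$ matrices with $\sum_t\|Y_t\|^2\le v$ almost surely. Let each $\eta_t$ be conditionally standard Gaussian. Then $Z=\sum_t\eta_tY_t$ satisfies*
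$$\mathbb P(\|Z\|^2\ge y)\le(p+q)e^{-y/(2v)},\qquad\mathbb E\|Z\|^2\le2v\big(1+\log(p+q)\big).$$

*Proof.* Let
$$F_t=\begin{pmatrix}0&Y_t\\Y_t^\top&0\end{pmatrix},\qquad X_t=\sum_{i\le t}\eta_iF_i .$$
The largest eigenvalue of $X_T$ is $\|Z\|$. For $s>0$, the Golden–Thompson inequality gives
$$\mathbb E_{t-1}\operatorname{tr}e^{sX_t}\le\operatorname{tr}\big(e^{sX_{t-1}}e^{s^2F_t^2/2}\big)\le e^{s^2\|Y_t\|^2/2}\operatorname{tr}e^{sX_{t-1}} .$$
Hence $\operatorname{tr}(e^{sX_t})\exp(-\frac{s^2}2\sum_{i\le t}\|Y_i\|^2)$ is a supermartingale starting at $p+q$. Markov's inequality with $s=\sqrt y/v$ gives the tail bound. Integrating that bound, capped at $1$, gives the expectation bound. ∎
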